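# Counting local solutions on product domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-coordinate methods are used as local solvers for non-convex quadratic problems on a product of $m$ simplices. We ask whether coupling the blocks can create more strict local minimizers than any separable objective has, and how far this effect can go. For blocks with two, three or four vertices the gain can be exponential in $m$. On the other hand, for every block size and every matrix, only an exponentially small fraction of the faces can carry a strict local minimizer. In particular, the maximal number of strict local minimizers of a quadratic on the $m$-dimensional box grows at a rate strictly between $2$ and $3$. For objectives with one positive eigenvalue we determine the maximum exactly. The construction also raises the known lower bound on the growth rate for a single simplex from $1.4933$ to $1.4970$.

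## 1 Introduction

This paper is about the Multi-StQP [2]

$$\min_{x\in\mathcal C} f(x),\qquad f(x)=\tfrac12x^\top Qx+b^\top x,\qquad \mathcal C=(\Delta^l)^m, \tag{1}$$

where $Q$ is symmetric and $\Delta^l$ is the standard simplex with $l\ge2$ vertices. For $m=1$ this is the standard quadratic problem (StQP), and for $l=2$ it is quadratic optimization on a box.

Bomze, Rinaldi and Zeffiro [1] prove local linear convergence and support identification for block-coordinate Frank–Wolfe variants, and run them on (1) within multistart and basin hopping schemes. Their instances are small perturbations of separable ones. They point out that the known ways of assembling large StQPs from small ones still decouple on the product domain. This suggests a question: *can coupling produce more local solutions than the blocks have on their own?*

Let $N(l,m)$ be the largest number of strict local minimizers of (1). Separable sums give $N(l,m+m')\ge N(l,m)N(l,m')$, so

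$$\Gamma_l:=\lim_{m\to\infty}N(l,m)^{1/m}=\sup_m N(l,m)^{1/m}.$$

The relative interior of a face contains at most one strict local minimizer. Hence

$$N(l,1)\le\Gamma_l\le 2^l-1, \tag{2}$$

where the left side is the rate of separable objectives. Sperner-type arguments do not improve the right side, because the faces of one dimension already form an antichain.

The single-block case has a long history, since its strict local solutions are the evolutionarily stable states of a symmetric payoff matrix. It is known that $N(l,1)=l$ for $l\le4$ [4], and that $\gamma=\lim_n N(n,1)^{1/n}$ exists and is at most $2$ [5]. The best lower bound we know of is $\gamma\ge15120^{1/24}\approx1.4933$, due to Bomze, Schachinger and Ullrich [3]. Spink [6] treats a discrete counterpart, in which a vertex of the cube is compared with its neighbours. That problem does not involve minimizers on higher-dimensional faces, which are our main concern.

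We prove the following.

- The left inequality in (2) is strict for $l=2,3,4$, and the right one is strict for every $l$. The upper bound needs no assumption on conditioning, inertia or strict complementarity.
- For a single simplex, $\gamma\ge 80640^{1/28}>1.4970$.
- For objectives with at most one positive eigenvalue, the maximal number of strict local minimizers has a closed form for all $l$ and $m$.

Section 2 describes the construction. Section 3 states the results on growth rates, and Section 4 the exact formula. Section 5 lists some values, and Section 6 concludes. The proofs are in the appendix.

### 1.1 Notation

We write $x=(x^{(1)},\dots,x^{(m)})$ and $[1:n]=\{1,\dots,n\}$. The vectors $e_j$ are the unit vectors, and $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean (or spectral) and Frobenius norms. Let $V$ be the direction space of $\mathcal C$, and $V_x$ that of the minimal face containing $x$. Eigenvalues of an objective are those of $Q$ restricted to $V$.

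We abbreviate "strict local minimizer" to SLM. A vector $g$ *exposes* $x$ if, in each block, $g$ is constant on the support of $x$ and strictly larger outside it. If $\nabla f(x)$ exposes $x$ and $Q$ is positive definite on $V_x$, then $x$ is an SLM by the second-order sufficient conditions. We call such an SLM *regular*.

## 2 A coupling construction

We start from a separable concave quadratic $f_0$ and penalize $r$ linear equations that link the blocks:

$$f_K(x)=f_0(x)+\tfrac K2\|Ax-\beta\|^2 .$$

This objective has at most $r$ positive eigenvalues. The section $\{x\in\mathcal C:Ax=\beta\}$ can have more vertices than $\mathcal C$, and we choose $f_0$ so that these vertices give rise to minimizers. We use two couplings.

**Definition 1 (Level coupling).** Let $Ax=\sum_i\sum_{u=1}^l u\,x^{(i)}_u$, and choose $\beta\in\mathbb Z+\frac12$ with $|\beta-m(l+1)/2|\le\frac12$. Set

$$f_0(x)=\tfrac12\sum_i\sum_{u\ne v}(1+|u-v|)\,x^{(i)}_ux^{(i)}_v .$$

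**Definition 2 (Transportation coupling).** Let $l\in\{3,4\}$ and $m=ql+l-1$ for an integer $q\ge1$. The equations are $\sum_i x^{(i)}_u=m/l$ for $u\in[1:l-1]$, and $f_0(x)=-\frac12\|x\|^2$.

Both functions $f_0$ are concave on $\mathcal C$. For the first, note that $\sum_uz_u=0$ implies

$$\sum_{u\ne v}(1+|u-v|)z_uz_v=-\|z\|^2-2\sum_k(z_1+\dots+z_k)^2 .$$

**Proposition 1.** *For large $K$, the level coupling has at least*

$$E(l,m):=\sum_{a\in[1:l]^m}\Big|\,a_1+\dots+a_m-\frac{m(l+1)}2\Big|$$

*regular SLMs, and the transportation coupling has at least $l^{\,l-2}\,m!/(q!)^l$.*

The vertex counts themselves are classical. The number $E(2,m)=m\binom{m-1}{\lfloor (m-1)/2\rfloor}$ is O'Neil's maximum for the edges of a cube cut by a hyperplane [7]. The second number counts the vertices of a central transportation polytope [8].

**Remark 1.** A small example can be checked directly. On $[-1,1]^7$ let

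$$f(x)=2\Big(\sum_ix_i\Big)^2-\sum_ix_i^2 .$$

At a point with three entries $1$, three entries $-1$ and one entry $0$, the gradient is $-2x$ and the curvature in the free coordinate is positive. So $f$ has at least $140$ regular SLMs, while the box has $128$ vertices.

## 3 Growth rate analysis

Our main result is the following.

**Theorem 1.**

- *We have $\Gamma_2>2.06$, $\Gamma_3>3.32$ and $\Gamma_4>5.02$. The rates for separable objectives are $2$, $3$ and $4$.*
- *There is an absolute constant $c>0$ such that*
$$N(l,m)\le(2^l-1-c)^m\qquad\text{for all } l\ge2,\ m\ge1 .$$

The upper bound reduces to the box. There we show that if $3^{m-o(m)}$ faces carried an SLM, a suitable subproblem would resemble a separable concave one, up to a small term and a term of low rank. This is not yet a contradiction: the rows of $Q$ may have very different scales, and a low-rank term can then change the whole inertia. We handle it by revealing the coordinates in order of decreasing scale and estimating minors.

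The transportation coupling can also be placed inside one simplex.

**Corollary 1.** *For every $k\ge1$ we have $N(28k,1)\ge80640^k$. Hence $\gamma>1.4970$.*

**Remark 2.** For $(l,q)=(3,2)$, Proposition 1 gives $15120$ minimizers in $24$ variables, the same figures as in [3]. The improvement comes from $(l,q)=(4,1)$.

**Remark 3.** The minimizers we construct are regular, so they persist under small perturbations of the data. They also satisfy the strict complementarity hypothesis of the identification theorem in [1].

## 4 Objectives with one positive eigenvalue

Let $N_r(l,m)$ be the largest number of SLMs among objectives with at most $r$ positive eigenvalues. Concave objectives give $N_0(l,m)=l^m$. For $r=1$, the level coupling is optimal whenever it beats this value.

**Theorem 2.** *For all $l\ge2$ and $m\ge1$,*
$$N_1(l,m)=\max\{l^m,\ E(l,m)\}.$$

By the central limit theorem, $E(l,m)\sim l^m\sqrt{m(l^2-1)/(6\pi)}$ as $m\to\infty$. One convex direction is therefore worth a factor of order $\sqrt m$.

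**Corollary 2.** *For each $l$ there is $c_l>0$ such that, for $1\le r\le m$,*
$$l^m(c_l\,m/r)^{r/2}\le N_r(l,m)\le l^m(e\,lm/r)^r .$$

In particular, exceeding the number of vertices by an exponential factor requires a number of positive eigenvalues proportional to $m$.

## 5 Numerical values

The table evaluates Proposition 1 in a few cases.

| $(l,m)$ | separable maximum | coupled instance | coupling |
|---|---|---|---|
| $(2,7)$ | 128 | 140 | level |
| $(2,17)$ | 131072 | 218790 | level |
| $(3,3)$ | 27 | 30 | level |
| $(3,8)$ | 6561 | 15120 | transportation |
| $(4,2)$ | 16 | 20 | level |
| $(4,7)$ | 16384 | 80640 | transportation |

## 6 Conclusions

Separable instances are not the worst case for the number of local solutions on a product of small simplices. Even so, no coupling can occupy more than an exponentially small share of the faces.

We have not determined $\Gamma_l$, and we have not estimated the constant $c$, for which our proof would give a very small value. The upper bound uses the product structure and does not show $\gamma<2$. We also leave open whether $r/2$ is the correct exponent in Corollary 2 for fixed $r\ge2$.

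## 7 Appendix

### 7.1 Proofs for the constructions and the exact formula

We first record two elementary facts.

**Lemma 1.** *If $x$ and $y$ are SLMs, then $Q$ is positive definite on $V_x$ and $(x-y)^\top Q(x-y)\le0$. In particular, distinct SLMs have distinct supports.*

*Proof.* The point $x$ is an unconstrained SLM on $x+V_x$, which gives the first claim. For the second, add $\langle\nabla f(x),y-x\rangle\ge0$ and $\langle\nabla f(y),x-y\rangle\ge0$. ∎

The next lemma is the usual quadratic penalty argument.

**Lemma 2.** *Let $x\in\mathcal C$ satisfy $Ax=\beta$. Suppose that $A:V_x\to\mathbb R^r$ is bijective and that $\nabla f_0(x)+A^\top y$ exposes $x$ for some $y$. Then, for large $K$, $f_K$ has a regular SLM with the same support as $x$.*

*Proof.* Choose a basis matrix $Z$ of $V_x$ with $AZ=I$. Then $Z^\top\nabla f_0(x)=-y$. For large $K$, the function $w\mapsto f_K(x+Zw)$ is strictly convex with minimizer
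$$w_K=(Z^\top\nabla^2f_0\,Z+KI)^{-1}y .$$
Thus $x_K=x+Zw_K\to x$ and $Kw_K\to y$, so that $\nabla f_K(x_K)\to\nabla f_0(x)+A^\top y$. By stationarity on $x+V_x$, the gradient $\nabla f_K(x_K)$ is constant on the support of each block. By the limit, it is strictly larger outside the support for large $K$. ∎

**Proof of Proposition 1.** *Level coupling.* Identify the vertices of $\mathcal C$ with $a\in[1:l]^m$, and orient each edge towards larger $Ax$. At $a$, in-degree minus out-degree equals $\sum_i(2a_i-l-1)$. Summing this over the vertices with $\sum_i a_i>\beta$ counts the edges that cross $\{Ax=\beta\}$. The sum includes all positive terms and no negative ones, so by symmetry it equals $E(l,m)$.

Let $x$ be a crossing point. One block equals $(1-t)e_u+te_v$ with $k=v-u\ge1$, and the other blocks are vertices. Since $tk\in\mathbb Z+\frac12$, we have $|1-2t|\le(k-1)/k$. Let $g$ be the gradient of $f_0$ in the fractional block, and set
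$$\lambda=\frac{g_v-g_u}{k}=\frac{(1-2t)(k+1)}k,\qquad\text{so that } |\lambda|<1 .$$
We check the hypothesis of Lemma 2 with $y=-\lambda$.

In a block equal to $e_s$, the gradient is $0$ at $s$ and is $1+|w-s|>\lambda(w-s)$ at $w\ne s$, as required.

In the fractional block we must show that, for $w\ne u,v$, the value $g_w$ lies strictly above the line through $(u,g_u)$ and $(v,g_v)$. With $h(w)=(1-t)|w-u|+t|w-v|$, we have
$$g_u=h(u)+t,\qquad g_v=h(v)+1-t,\qquad g_w=h(w)+1\quad(w\ne u,v).$$
For $u<w<v$ the claim holds because $h$ is affine on $[u,v]$. For $w>v$ we have $g_w-g_v>w-v>\lambda(w-v)$, and the case $w<u$ is symmetric.

*Transportation coupling.* Choose a tree on the node set $[1:l]$, and assign $q$ blocks to each node and one block to each edge. By Cayley's formula there are $l^{\,l-2}m!/(q!)^l$ choices.

A block assigned to a node $u$ is set to $e_u$. A block assigned to an edge $uv$ is set to $(n_ve_u+n_ue_v)/l$, where $n_u$ and $n_v$ are the sizes of the components containing $u$ and $v$ after that edge is deleted. Each coordinate $u$ then has total $q+(l-1)/l=m/l$. Different choices give different supports. The map $A$ is bijective on $V_x$, because the vectors $e_u-e_v$ along a tree form a basis of the zero-sum vectors in $\mathbb R^l$.

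Put $y_u=(l-2)/l$ at the leaves and $y_u=0$ at the inner nodes. Since $l\in\{3,4\}$, every edge either joins a leaf to an inner node or is the middle edge of a path on four nodes. In both cases $y_u-y_v=(n_v-n_u)/l$. So $y-x^{(i)}$ is constant on the support of each block.

This constant is negative: it is $y_u-1$ for a node block, and $-x^{(i)}_v$ for an edge block with inner endpoint $v$. Outside the support the entries are $y_w\ge0$. Lemma 2 now applies with multipliers $y_u-y_l$, $u\in[1:l-1]$. ∎

**Proof of Corollary 1.** Take $k$ independent copies of the transportation coupling with $(l,q)=(4,1)$. Regard the $80640^k$ points constructed above as points of the scaled simplex $\{x\in\mathbb R_+^{28k}:\sum_j x_j=7k\}$.

To the $3k$ coupling equations, add $7k-1$ of the equations stating that a block sums to one. The resulting map is injective on the direction space of the minimal face, which has dimension $10k-1$, so it is bijective. Choose the new multipliers so that the constants of all blocks agree, and apply Lemma 2. Finally, $1.497^{28}<80640$. ∎

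**Proof of Theorem 2.** The lower bound follows from Proposition 1 and from the objective $-\|x\|^2$.

For the upper bound, write $v^\top Qv=\langle p,v\rangle^2-\|Bv\|^2$ on $V$. Let $X\neq\emptyset$ be the set of SLMs. As in the standard extension formula for Lipschitz functions, define
$$\Psi(z)=\max_{x\in X}\big[\langle p,z-x\rangle-\|B(z-x)\|\big].$$
By Lemma 1, $\Psi$ vanishes on $X$.

Call an edge of $\mathcal C$ *convex* if $Q$ is positive on its direction, and orient it towards larger $\langle p,\cdot\rangle$. Since $\Psi(z+v)-\Psi(z)\ge\langle p,v\rangle-\|Bv\|$, the function $\Psi$ increases strictly along convex edges. By Lemma 1, $X$ consists of a set $X_0$ of vertices and a set $X_1$ of interior points of distinct convex edges.

In the graph of convex edges, let $\deg a$ be the degree of a vertex $a$ and $\operatorname{div}a$ its in-degree minus its out-degree. Along a convex edge, $\operatorname{sign}\Psi$ never decreases. It increases by $2$ if the edge contains a point of $X_1$, and by $1$ if one endpoint lies in $X_0$. Both endpoints cannot lie in $X_0$. We sum these increments by parts, as in the standard bound on the influence of a monotone Boolean function:
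$$2|X_1|+\sum_{a\in X_0}\deg a\ \le\ \sum_a\operatorname{sign}\Psi(a)\,\operatorname{div}a\ \le\ \sum_{a\notin X_0}|\operatorname{div}a| .$$
Unless $a$ is isolated, $\deg a+|\operatorname{div}a|\ge2$. Therefore
$$|X|\le\tfrac12\sum_a|\operatorname{div}a|+\#\{\text{isolated vertices}\}. \tag{3}$$

Convexity and orientation of an edge depend only on its direction. Hence $\operatorname{div}a=\sum_i\delta_i(a_i)$, where $\delta_i$ is in-degree minus out-degree in an oriented graph on $[1:l]$. Let this graph have $z_i$ isolated nodes, and put $\theta=1-\min_iz_i/l$. The last term in (3) is $\prod_iz_i\le(1-\theta)l^m$.

Consider a set $S$ of $t$ nodes. Let $t'\le t$ and $t''\le l-t$ be the numbers of non-isolated nodes inside and outside $S$. Since $t't''/(t'+t'')$ is nondecreasing in both arguments,
$$\sum_{u\in S}\delta_i(u)\le t't''\le(t'+t'')\frac{t(l-t)}l\le\theta\,t(l-t).$$
The $t$ largest entries of $\delta^*=(2u-l-1)_{u=1}^l$ sum to $t(l-t)$, and both $\delta_i$ and $\delta^*$ sum to zero. So $\delta_i$ is majorized by $\theta\delta^*$, and is thus a convex combination of permutations of $\theta\delta^*$.

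The quantity $\sum_a|\sum_i\delta_i(a_i)|$ is convex and permutation invariant in each $\delta_i$. It is therefore at most $2\theta E(l,m)$. Now (3) gives $|X|\le\theta E(l,m)+(1-\theta)l^m$. ∎

**Proof of Corollary 2.** For the lower bound, use the level coupling on $r$ groups of $k=\lfloor m/r\rfloor\ge m/(2r)$ blocks, and $-\|x\|^2$ on the remaining blocks. The ratio $E(l,k)/(l^k\sqrt k)$ is bounded away from zero, since it is positive and has a positive limit. For the upper bound, Lemma 1 gives $\dim V_x\le r$. So the support of an SLM consists of the support of a vertex and at most $r$ of the $lm$ indices. ∎

### 7.2 The upper bound on the growth rate

We begin by showing how blocks with a prescribed support can be eliminated.

**Lemma 3.** *Let $W$ be a set of blocks, and let $\mathcal F$ be a face of the product of the other blocks. Let $X'\ne\emptyset$ be a set of SLMs $x$ with $x_{W^c}$ in the relative interior of $\mathcal F$. Then*
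$$\tilde f(y)=\min\{f(y,z):z\in\operatorname{aff}\mathcal F\}$$
*is quadratic. The map $x\mapsto x_W$ sends $X'$ injectively to SLMs of $\tilde f$, and $\nabla\tilde f(x_W)=\nabla f(x)_W$.*

*Proof.* By Lemma 1, $f$ is strictly convex in $z$. The minimizer $z(y)$ is therefore unique and affine in $y$, and $z(x_W)=x_{W^c}$ for $x\in X'$. This gives injectivity and the gradient identity. For feasible $y\neq x_W$ close to $x_W$, the point $(y,z(y))$ is feasible and close to $x$. Hence $\tilde f(y)>\tilde f(x_W)$. ∎

Until the final proof we work on the box $[-1,1]^n$, and write $g=\nabla f(x)$. The *pattern* $\pi\in\{-1,0,1\}^n$ of an SLM $x$ has $\pi_j=x_j$ if $|x_j|=1$, and $\pi_j=0$ otherwise. It determines $x$. With $J=J(x)=\{j:\pi_j=0\}$, we have
$$Q_{JJ}\succ0,\qquad g_J=0,\qquad \pi_jg_j\le0\ \text{ for all } j .$$

A *dense family* is a sequence of pairs $(f,X)$ with $n\to\infty$, where $X$ is a set of SLMs of $f$ and $|X|=3^ne^{-o(n)}$. All $o(\cdot)$ terms refer to this sequence and are uniform over $X$. We will show that no dense family exists.

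We use the following small-ball inequality of Rudelson and Vershynin [9, Corollary 2.4]. There is an absolute $c_0>0$ such that, for every nonzero matrix $M$, every vector $y$ and a uniform random sign vector $s$,
$$\mathbb P\big(\|Ms-y\|<\tfrac12\|M\|_F\big)\le2\exp\big(-c_0\|M\|_F^2/\|M\|^2\big). \tag{4}$$

Let $M_J=Q_{JJ}^{-1}Q_{JJ^c}$, with singular values $\sigma_i$, and set $\phi(J)=\sum_i\sigma_i^2/(1+\sigma_i^2)$. The first step shows that the free coordinates may be assumed to react only weakly to the others.

**Lemma 4.** *If a dense family exists, then there is one with $\phi(J(x))=o(n)$ for all $x\in X$.*

*Proof.* Fix $\alpha\in(0,1)$ and let $\rho=|X|/3^n$. Group $X$ by the set $J$, and discard the groups with fewer than $\frac\rho2\,2^{n-|J|}$ elements. Since $\sum_J2^{n-|J|}=3^n$, at least half of $X$ remains.

Consider a remaining group. Its points satisfy $x_J=-M_Jx_{J^c}-Q_{JJ}^{-1}b_J$ and $\|x_J\|\le\sqrt n$. Let $M'$ be obtained from $M_J$ by truncating the singular values at $1/\alpha$. Then $M'=CM_J$ with $\|C\|\le1$. So, for a suitable $y$,
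$$\mathbb P\big(\|M's-y\|\le\sqrt n\big)\ge\rho/2=e^{-o(n)} .$$
If $\|M'\|_F^2>4n$, then (4) bounds this probability by $2e^{-4c_0\alpha^2n}$, which is impossible for large $n$. Splitting the singular values at $1/\alpha$, we conclude that
$$M_J=M^1+M^0,\qquad\operatorname{rank}M^1\le4\alpha^2n,\qquad\|M^0\|_F^2\le4n .$$

Choose a uniform random set $W$ of $n'=\lceil\alpha n\rceil$ coordinates. For a given $x$, eliminate the other coordinates by Lemma 3. The matrix $M_{J\cap W}$ of the reduced problem is the submatrix of $M_J$ with rows $J\cap W$ and columns $W\setminus J$. Indeed, both describe how $x_{J\cap W}$ depends on $x_{W\setminus J}$ when $g_J=0$.

The corresponding submatrix of $M^0$ has expected squared Frobenius norm at most $4n(n'/n)^2\le5\alpha n'$ for large $n$. With probability at least $\frac12$, this squared norm is at most $10\alpha n'$. In that case Weyl's inequality for singular values shows that the reduced value of $\phi$ is at most $4\alpha^2n+10\alpha n'\le14\alpha n'$.

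By averaging, some $W$ achieves this bound for a quarter of $X$. Among these points, fix the most frequent pattern outside $W$. We obtain one reduced problem with at least $\frac\rho4\,3^{n'}=3^{n'}e^{-o(n')}$ such SLMs. A diagonal sequence with $\alpha\to0$ completes the proof. ∎

Next we show that, after scaling its rows, $Q$ is close to the identity up to low rank.

**Lemma 5.** *For a family as in Lemma 4 there are nonsingular diagonal matrices $D$ such that*
$$D^{-1}Q=I+F+R,\qquad\|F\|=o(1),\qquad\operatorname{rank}R=o(n).$$

*Proof.* Choose $\delta\to0$, $\delta>0$, such that $|X|\ge3^ne^{-\delta n}$ and $\phi(J)\le\delta n$ on $X$. For $S\subset[1:n]$, let $P_S$ be the orthogonal projector onto the span of the columns $Q_j$, $j\in S$. Put $\tau_S(j)=(P_S)_{jj}$, and extend $\tau_S$ additively to sets.

The numbers $\tau_S(j)$ lie in $[0,1]$ and increase with $S$. They sum to at most $|S|$, with equality if $S\subset J(x)$. Since the range of $P_J$ is the graph of $M_J^\top$, we have $\tau_J(J^c)=\phi(J)$.

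Let $x$ be uniform in $X$, and let $j_1,\dots,j_n$ be an independent uniform ordering of the coordinates. Write $T_t=\{j_1,\dots,j_t\}$ and $S_t=J\cap T_t$. With $H$ denoting entropy, the deficits
$$\ln3-H(\pi_{j_{t+1}}\mid j_1,\dots,j_{t+1},\pi_{T_t})$$
are nonnegative and nondecreasing in $t$, and they sum to at most $\delta n$. So they are at most $2\delta$ for $t\le n/2$. By Pinsker's inequality, every $[0,1]$-valued function $\psi$ of $(j_1,\dots,j_{t+1},\pi_{T_t})$ then satisfies
$$\big|\mathbb E[\psi\,\mathbf 1\{j_{t+1}\in J\}]-\tfrac13\mathbb E\psi\big|\le\sqrt\delta . \tag{5}$$

Take $t=\lceil\delta^{1/4}n\rceil$. With $\psi=\tau_{S_t}(j_{t+1})$, inequality (5) gives
$$\tfrac23\,\mathbb E\,\tau_{S_t}(T_t^c)\le\mathbb E\,\tau_{S_t}(T_t^c\setminus J)+\sqrt\delta\,n .$$
We also have $T_t\setminus S_t\subset J^c$ and $\tau_{S_t}(J^c)\le\phi(J)$. Hence
$$\mathbb E\sum_{j\in S_t}\big(1-\tau_{S_t}(j)\big)=\mathbb E\,\tau_{S_t}(S_t^c)\le\tfrac32(\delta+\sqrt\delta)n\le3\sqrt\delta\,n .$$
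Since $j_1,\dots,j_t$ are exchangeable, it follows that
$$\mathbb E\big[\mathbf 1\{j_t\in J\}\,\big(1-\tau_{S_{t-1}\cup\{j_t\}}(j_t)\big)\big]\le3\delta^{1/4}.$$
By (5) with $t-1$ in place of $t$, the same expectation without the indicator is at most $12\delta^{1/4}$. So there is a fixed set $S$ with $|S|<t$ and
$$\sum_{j=1}^n\big(1-\tau_{S\cup\{j\}}(j)\big)\le12\delta^{1/4}n+t=o(n).$$

Write $P_{S\cup\{j\}}=P_S+w_jw_j^\top$, where $w_j$ is zero or a unit vector, with $(w_j)_j\ge0$. Then $Q_j=P_SQ_j+d_jw_j$ for some $d_j\ne0$. Since $\sum_j\tau_S(j)<t$,
$$\sum_j\|w_j-e_j\|^2\le2\sum_j\big(1-(w_j)_j^2\big)=o(n).$$
Set $D=\operatorname{diag}(d_j)$. By the symmetry of $Q$, the matrix $D^{-1}Q-I$ is the sum of a matrix of rank less than $t$ and a matrix of squared Frobenius norm at most $\eta^4n$, where $\eta\to0$. The latter has at most $\eta^2n$ singular values above $\eta$. We move these into the low-rank part. ∎

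The low-rank term can be made almost constant by passing to a subset of $X$.

**Lemma 6.** *If a dense family exists, then there is one with nonsingular diagonal matrices $D$ and vectors $\bar\xi$ such that, for all $x\in X$,*
$$D^{-1}\nabla f(x)=x+\bar\xi+\varepsilon(x),\qquad\|\varepsilon(x)\|^2=o(n). \tag{6}$$

*Proof.* By Lemma 5, $D^{-1}g=x+Fx+\xi$, where $\xi=Rx+D^{-1}b$. The vector $\xi$ ranges in an affine space of dimension at most $h$, for some integer $1\le h=o(n)$.

Let $p=\lceil n/h\rceil$. Record, for each $j$ and each integer $i$ with $|i|\le3p$, whether $\xi_j\ge i/p$. By the Sauer–Shelah bound there are at most $(7epn/h)^h=e^{o(n)}$ records. Keep only the points with the most frequent record, so that the family remains dense.

Each $\xi_j$ is now confined to an interval of length $1/p$, to $[3,\infty)$, or to $(-\infty,-3)$. Let $Z$ be the set of indices of the last two kinds. If $j\in Z$ and $|(Fx)_j|<1$, then $g_j$ is nonzero with a prescribed sign, so $\pi_j$ is prescribed. Each $x$ has at most $\|F\|^2n=o(n)$ indices with $|(Fx)_j|\ge1$. Hence $|X|\le3^{n-|Z|}e^{o(n)}$, which forces $|Z|=o(n)$.

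Fix the most frequent pattern on $Z$ and eliminate $Z$ by Lemma 3. The family remains dense, and the remaining gradient entries are unchanged. So (6) holds with $\|\varepsilon(x)\|\le(\|F\|+1/p)\sqrt n$. ∎

The last lemma shows that (6) is incompatible with $Q_{JJ}\succ0$, whatever the sizes of the entries of $D$.

**Lemma 7.** *No dense family exists.*

*Proof.* Take a family satisfying (6), and number the coordinates so that $|d_1|\ge\dots\ge|d_n|$.

**Step 1: a triangular system of directions.** Let $x$ be uniform in $X$. Call $j$ *balanced* if, given $\pi_1,\dots,\pi_{j-1}$, both events $\pi_j=1$ and $\pi_j=-1$ have probability at least $\frac14$. By Pinsker's inequality, an unbalanced index has conditional entropy at most $\ln 3-\frac1{72}$. So the expected number of unbalanced indices is $o(n)$.

For a balanced $j$ and a vector-valued function $y$ on $X$, put
$$\Delta_jy=\mathbb E[y\mid\pi_1,\dots,\pi_{j-1},\pi_j=1]-\mathbb E[y\mid\pi_1,\dots,\pi_{j-1},\pi_j=-1].$$
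The $j$-th increment of the martingale $\mathbb E[y\mid\pi_1,\dots,\pi_j]$ has conditional second moment at least $\frac18\|\Delta_jy\|^2$. Summing over balanced indices gives
$$\mathbb E\sum_j\|\Delta_jy\|^2\le8\,\mathbb E\|y\|^2 .$$

Only an exponentially small fraction of all patterns have fewer than $n/4$ zeros. By density and Markov's inequality, we can therefore fix one pattern that has $o(n)$ unbalanced indices and satisfies
$$|J|\ge n/4,\qquad\sum_j\|\Delta_jx\|^2\le16n,\qquad\sum_j\|\Delta_j\varepsilon\|^2=o(n).$$

Let $G$ be the set of balanced $j$ with $\|\Delta_j\varepsilon\|\le1$, so that $|G^c|=o(n)$. For $j\in G$, put $v^j=\Delta_jx$. By (6),
$$D^{-1}Qv^j=v^j+\Delta_j\varepsilon . \tag{7}$$
We have $v^j_j=2$, so the $j$-th entry of (7) is at least $1$. The sign conditions on $g_j$ give $(Qv^j)_j\le0$. Hence $d_j<0$ for all $j\in G$. For $i<j$, the conditioning gives $v^j_i=0$ if $i\notin J$, and $(Qv^j)_i=0$ if $i\in J$.

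Write $\Pi_S$ for the coordinate projector onto a set $S$, and define
$$\Theta=I+\Pi_JD^{-1}(Q-D).$$
The vector $\Theta v$ agrees with $v$ outside $J$ and with $D^{-1}Qv$ on $J$. Since $Q_{JJ}\succ0$, the matrix $\Theta$ is invertible.

Let $U$ have columns $\Theta v^j=v^j+\Pi_J\Delta_j\varepsilon$ for $j\in G$, and $e_j$ for $j\notin G$. Then $U$ is lower triangular, its diagonal entries are at least $1$, and $\|U\|_F^2\le34n$. By Hadamard's inequality and the AM–GM inequality, every minor of $U$ has modulus at most $34^{n/2}\le6^n$. Since $\det U\ge1$, Jacobi's complementary minor identity gives the same bound for $U^{-1}$.

**Step 2: many large eigenvalues.** The matrix $B=(Q-D)\Theta^{-1}$ is symmetric, because
$$\Theta^\top B\,\Theta=(Q-D)+(Q-D)D^{-1}\Pi_J(Q-D).$$
Let $u=\Theta v$ be supported on $J\cap G$. Then $v$ is supported on $J$ and $Du=\Pi_JQv$. With $|D|=\operatorname{diag}(|d_j|)$, it follows that
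$$u^\top Bu=u^\top Du-v^\top Qv\le-u^\top|D|u .$$

The matrix $P=U\Pi_GU^{-1}$ acts as the identity on a subspace of codimension $|G^c|$. So $u^\top P^\top BPu\le-u^\top|D|u$ on a subspace of dimension at least $|J|-2|G^c|$. For large $n$, this dimension is at least $t=\lceil n/5\rceil$. By the min–max theorem, the matrix
$$L=|D|^{-1}P^\top BP$$
has at least $t$ eigenvalues that are at most $-1$. Its $t$-th compound matrix, that is, the matrix of its $t\times t$ minors, therefore has norm at least $1$.

**Step 3: the compound matrix is small.** Let $Y$ have columns $\Delta_j\varepsilon$ for $j\in G$ and zero columns otherwise. By (7), $BU\Pi_G=DY$. Hence
$$L=\big(|D|^{-1}U^{-\top}|D|\big)\ \Pi_G\ \big(|D|^{-1}U^\top D\big)\ Y\ U^{-1}.$$

Consider a minor of an upper triangular matrix, with rows $i_1<\dots<i_t$ and columns $j_1<\dots<j_t$. It vanishes unless $i_a\le j_a$ for all $a$. In that case, the scalings in the two bracketed factors multiply its modulus by $\prod_a|d_{j_a}|/|d_{i_a}|\le1$.

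So all minors of the two bracketed factors and of $U^{-1}$ have modulus at most $6^n$. Their compound matrices have order at most $2^n$, and hence norm at most $12^n$. The compound of $\Pi_G$ has norm at most $1$. The compound of $Y$ has norm at most $(\|Y\|_F^2/t)^{t/2}$. Compound matrices are multiplicative, so
$$1\le12^{3n}\big(\|Y\|_F^2/t\big)^{t/2}.$$
Since $\|Y\|_F^2=o(n)$ and $t\ge n/5$, the right side tends to zero. This is a contradiction. ∎

**Proof of Theorem 1.** The lower bounds follow from Proposition 1 and the inequalities
$$2.06^{17}<218790,\qquad 3.32^8<15120,\qquad 5.02^7<80640 .$$

If $\Gamma_2=3$, the extremal instances would form a dense family. So Lemma 7 gives $c:=3-\Gamma_2>0$, and $N(2,w)\le(3-c)^w$ for every $w$.

For general $l$, fix an edge of $\Delta^l$. Exactly $2^l-4$ nonempty faces are not contained in it. Classify the SLMs by the set $W$ of blocks lying in this edge and by the supports of the other blocks. By Lemma 3, each class injects into the set of SLMs of one quadratic on a box of dimension $|W|$. Therefore
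$$N(l,m)\le\sum_{w=0}^m\binom mw(2^l-4)^{m-w}(3-c)^w=(2^l-1-c)^m .\qquad∎$$
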